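\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
\large\bf Minimax estimation of surface area from a reflected Brownian trajectory
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how accurately the surface area of an unknown set $S\subset\R^d$ can be estimated from one trajectory of a Brownian motion reflected in $S$, observed on $[0,T]$. Under the inside and outside rolling conditions, the best rate known so far is $(\ln^2T/T)^{1/d}$. We prove that the minimax rate is $T^{-(d+3)/(2d-4)}$ for every $d\ge3$, which is $T^{-3}$ in dimension three. For planar sets of area at most $A$ it is $\exp(-(1+o(1))\sqrt{5\pi T/(2A)})$. In dimensions up to five we also find the minimax rate when there is an unknown gradient drift. For star-shaped sets with a merely Lipschitz boundary, where independent samples admit no uniformly consistent estimator, the minimax rate is $T^{-(d-1)/(2d-4)}$, $d\ge3$.

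The estimators rest on two results. The boundary local time and the normals at the contact points can be recovered from the path without knowing $S$. An iterated quadrature driven by this local time then integrates any bounded function over the boundary at a rate faster than $T^{-1/2}$.
\end{abstract}

\section{Introduction}

\subsection{On surface area estimation from a trajectory}

Most statistical work on surface area starts from independent points. These are drawn either on both sides of the boundary \cite{cfr07,jy11,kk00} or only inside the set \cite{acf,ar17}. In home range studies the data form a path instead. Cholaquidis, Fraiman, Lugosi and Pateiro-L\'opez \cite{cflp} modelled this path as a reflected Brownian motion (RBM) in the unknown set, and proved that in the plane the boundary length can be estimated consistently. A drift was added to the model in \cite{cfmp}.

Aaron, Cholaquidis and Fraiman \cite{acf} obtained what is, to our knowledge, the only rate of convergence for the surface area in this model. They combine Crofton's formula with the Devroye--Wise estimator and reach an almost sure error $o((\ln^2T/T)^{1/d})$. Besides the rolling conditions, they assume a regularity property of the tangent lines and a bound on the number of intersections of a line with the boundary. They also discuss minimax optimality for independent samples, and observe that no surface area estimator was known to be optimal.

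Their estimator treats the path as a cloud of points that fills the set. Two later papers show that a path carries more information. Van Werde and Sanders \cite{vws} use cover times to show that a densely observed planar path locates a reflecting barrier exponentially fast. Guillaume \cite{gui} shows that the time needed to recover the homology of the set is governed by the capacity of its small features. Neither paper deals with surface area.

\subsection{Roadmap}

We determine the minimax root mean squared error for the surface area when the path is observed continuously, as in \cite{acf,cflp}. Without drift, the results are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
Shape restriction & Dimension & Minimax rate\\ \hline
rolling conditions, area at most $A$ & $d=2$ & $\exp\big(-(1+o(1))\sqrt{5\pi T/(2A)}\big)$\\
rolling conditions & $d\ge3$ & $T^{-(d+3)/(2d-4)}$\\
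star-shaped and Lipschitz & $d\ge3$ & $T^{-(d-1)/(2d-4)}$
\end{tabular}
\end{center}
All three rates are faster than $T^{-1/2}$, whatever the dimension. For $d\ge3$ the upper and lower bounds match up to constants. The two additional shape assumptions of \cite{acf} are not needed.

Section \ref{back} describes the model. In Section \ref{main} we show that the reflections can be read from the path, construct the estimator, and state the results under the rolling conditions. Section \ref{lip} treats Lipschitz boundaries. Section \ref{disc} discusses the rates and what remains open. All proofs are in the Appendix.

Several ingredients have precedents. Correcting a pilot set with a fresh part of the sample is the standard route to optimal volume estimation \cite{apr,gay}. The repeated subtraction of control variates goes back to Halton \cite{hal}; see also \cite{gm}. Integration along a Markov path with an estimated design density, at rates faster than Monte Carlo, is studied in \cite{adp}. Our recovery of the contact times compares two known phenomena: the boundary times of an RBM have dimension $1/2$ \cite{bcr}, while the cone times of a free Brownian motion are much rarer \cite{eva}. The scale $\sqrt T$ in the planar exponent is that of Brownian cover times \cite{dprz}.

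\section{Background}\label{back}

\subsection{Notations}

Throughout, $d\ge2$ and $m=d-1$. We write $\B(x,r)$ for a closed ball, $\mathcal S^{d-1}$ for the unit sphere, and $|S|_d$ for Lebesgue measure. The $m$-dimensional Hausdorff measure on $\partial S$ is $\sigma$, and the quantity to be estimated is $|\partial S|_{d-1}=\sigma(\partial S)$. The outward unit normal at $x$ is $\eta_x$.

The Fourier transform on $\R^m$ is $\F$. We put $\langle y\rangle=1+\|y\|$ and $\|\psi\|_{H^t}^2=\int\langle y\rangle^{2t}|\F\psi(y)|^2dy$. The space $W^{s,\infty}$ consists of the functions with bounded weak derivatives up to order $s$. The letters $c,C$ denote positive constants that depend only on $d$ and on the parameters of the class under study.

\subsection{Reflected Brownian motion and the local time formula}\label{rbm}

Let $S$ be the closure of a bounded, connected Lipschitz domain, and let $f:\R^d\to\R$ have a bounded Lipschitz gradient. Let $\Pi$ be the law on $S$ with density $p$ proportional to $e^{-f}$. The RBM with drift is the diffusion on $S$ associated with the Dirichlet form
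\[
\En(v)=\frac12\int_S\|\nabla v\|^2\,d\Pi,\qquad v\in H^1(S).
\]
It is reversible with respect to $\Pi$ and satisfies
\begin{equation}\label{sko}
X_t=X_0+B_t-\frac12\int_0^t\nabla f(X_s)\,ds-K_t,\qquad K_t=\int_0^t\eta_{X_s}\,d\xi_s ;
\end{equation}
see \cite{bh90,bh91,chen}. Here $B$ is a standard Brownian motion. The boundary local time $\xi$ is continuous and nondecreasing, and it grows only when $X_t\in\partial S$. Under the rolling conditions below, \eqref{sko} has a unique solution \cite{sai}, so this is the process considered in \cite{acf}. We write $\prob_x$ for its law started at $x$ and $\prob_\Pi$ for the stationary law.

For bounded Borel $\psi$,
\begin{equation}\label{revuz}
\E_\Pi\int_0^t\psi(X_s)\,d\xi_s=\frac t2\int_{\partial S}\psi\,p\,d\sigma .
\end{equation}
In particular, when $f=0$, the mean growth rate of $\xi$ is $|\partial S|_{d-1}/(2|S|_d)$, a classical fact (see \cite{gre}). Formula \eqref{revuz} will play the role that Crofton's formula plays in \cite{acf}. Two obstacles stand in the way. The process $\xi$ is defined in terms of the unknown set, and a direct use of \eqref{revuz} gives only the rate $T^{-1/2}$.

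\subsection{Restrictions on the shape}

Fix $0<\alpha<R$, $\Lambda\ge0$ and $L>0$.

\begin{definition}
A set $S$ satisfies the inside and outside $\alpha$-rolling conditions if each point of $\partial S$ lies on the boundary of two open balls of radius $\alpha$, one contained in $S$ and one in $S^c$. The class $\mathcal R_\Lambda$ consists of the pairs $(S,f)$ such that:
\begin{itemize}
\item $S\subset\B(0,R)$ is the closure of a connected open set and satisfies both conditions;
\item $\nabla f$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.
\end{itemize}
When $d=2$ and $\pi\alpha^2<A\le\pi R^2$, we let $\mathcal R^A_\Lambda$ be the subclass in which $p\ge1/A$ on $\partial S$.
\end{definition}

Thus $\mathcal R_0$ is the model without drift, and $\mathcal R_0^A$ is its restriction to sets of area at most $A$.

\begin{remark}\label{charts}
Put $\ell=\min(\alpha,1)/100$. Under the rolling conditions, $x\mapsto\eta_x$ is $1/\alpha$-Lipschitz \cite{wal}. Take orthonormal coordinates $(u,z)\in\R^m\times\R$ centred at $x\in\partial S$, with the $z$-axis along $\eta_x$. In the cylinder $Q=\{\|u\|<8\ell,\ |z|<8\ell\}$, the set $S$ is then $\{z\le g(u)\}$, where $g(0)=0$, $\nabla g(0)=0$ and $\nabla g$ is $2/\alpha$-Lipschitz. We write $U_r=\{u\in\R^m:\|u\|\le r\ell\}$.
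\end{remark}

\begin{definition}
The class $\mathcal L$ consists of the sets $S=\{t\theta:\theta\in\mathcal S^{d-1},\ 0\le t\le\varrho(\theta)\}$, where $\varrho:\mathcal S^{d-1}\to[1,2]$ is $L$-Lipschitz, together with $f=0$.
\end{definition}

The minimax risk over a class $\mathcal C$ is
\[
\mathcal M_T(\mathcal C)=\inf_{\hat I}\ \sup_{(S,f)\in\mathcal C}\ \sup_{x\in S}\ \Big(\E_x\big(\hat I-|\partial S|_{d-1}\big)^2\Big)^{1/2},
\]
where $\hat I$ ranges over the Borel functions of $(X_t)_{0\le t\le T}$. Only the path is observed.

\section{Surface area estimation based on the boundary local time}\label{main}

\subsection{Reading the reflections from the path}

Let $Z=\{t\in[0,\tau]:X_t\in\partial S\}$ be the set of contact times.

\begin{theorem}\label{recover}
There is a Borel map, depending only on $d$ and $\tau$, which for every $(S,f)$ as in Section \ref{rbm} sends the path $(X_t)_{t\le\tau}$ to the pair $(Z,(K_t)_{t\le\tau})$, $\prob_\Pi$-almost surely. Moreover, $Z$ is almost surely the support of $d\xi$.
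\end{theorem}

The local time is the total variation of $K$, and
\[
\eta_{X_t}=\lim_{\eps\downarrow0}\frac{K_{t+\eps}-K_{t-\eps}}{\xi_{t+\eps}-\xi_{t-\eps}}
\]
for $d\xi$-almost every $t$. Under the rolling conditions the normal is continuous, and this holds for every $t\in Z$. We may therefore treat the contact points, their normals and the local time as data.

\subsection{The estimator}\label{est}

If $d=2$, put $\tau=T-1$ and call $[1,T]$ the \emph{pilot block}. If $d\ge3$, put
\[
J=7d,\qquad \tau=\frac T{J+2}-1,\qquad h=\tau^{-1/(d-2)},\qquad\delta=\tau^{-1/(4m+6)}.
\]
Cut $[0,T]$ into $J+2$ equal intervals and discard the first unit of time of each. The first of the resulting blocks is the pilot block, and the others are numbered $0,\dots,J$. We apply Theorem \ref{recover} to each block separately. Let $\Gamma$ be the set of contact points of the pilot block, and put $\rho(x)=d(x,\Gamma)$.

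\medskip\noindent\textbf{Step 1: charts.}
Let $x_1$ be the first point of $\Gamma$ to be visited. Let $x_{i+1}$ be the first one at distance at least $\ell$ from $x_1,\dots,x_i$. This stops after $N\le C$ points. Fix a smooth $\chi:\R^d\to[0,1]$ that equals $1$ on $\B(0,2\ell)$ and is supported in $\B(0,3\ell)$, and put
\[
\chi_i=\chi(\cdot-x_i)\prod_{j<i}\big(1-\chi(\cdot-x_j)\big).
\]
Let $Q_i$ and $g_i$ be the cylinder and the function of Remark \ref{charts} at $x_i$, the coordinates being chosen by a fixed Borel rule. Put $F_i(u,z,v)=\chi_i(u,z)\sqrt{1+\|v\|^2}$. On the event $\Omega_0=\{\sup_{\partial S}\rho\le\ell\}$ the $\chi_i$ sum to one on $\partial S$, so
\begin{equation}\label{area}
|\partial S|_{d-1}=\sum_{i=1}^N\int F_i(u,g_i,\nabla g_i)\,du .
\end{equation}
Every contact point in $Q_i$, with its normal, reveals $g_i$ and $\nabla g_i$ at one value of $u$.

\medskip\noindent\textbf{Step 2: a pilot surface.}
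Consider the smooth functions on $U_5$ whose Hessian has norm at most $2/\alpha$, and fix a sequence that is $C^1$-dense among them. Let $\hat g_i$ be the first function in this sequence such that
\[
|\hat g_i-g_i|+\|\nabla\hat g_i-\nabla g_i\|\le e^{-T}\quad\text{at every $u\in U_5$ with }(u,g_i(u))\in\Gamma .
\]
It exists because $g_i$ is a $C^1$ limit of its mollifications. Put $V_i=\nabla_vF_i(u,\hat g_i,\nabla\hat g_i)$ and
\begin{equation}\label{phi}
\phi_i=F_i(u,g_i,\nabla g_i)-F_i(u,\hat g_i,\nabla\hat g_i)-\operatorname{div}\big((g_i-\hat g_i)V_i\big).
\end{equation}
This function vanishes outside $U_3$. The divergence has integral zero, so $\int\phi_i$ is exactly the error of the pilot surface in chart $i$. The value $\phi_i(u)$ is a known function of $u$, $g_i(u)$ and $\nabla g_i(u)$. It is therefore observed at every later contact.

\medskip\noindent\textbf{Step 3: quadrature ($d\ge3$).}
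Let $u_t$ be the first coordinate of $X_t$ in chart $i$. Block $j$ defines a random measure on $U_6$ by
\begin{equation}\label{mu}
\mu_j(\psi)=\frac2\tau\int_{\text{block }j}\psi(u_t)\,\langle\eta_{X_t},\eta_{x_i}\rangle\,\one\{X_t\in Q_i,\ u_t\in U_6\}\,d\xi_t .
\end{equation}
Fix a smooth even kernel $k$ on $\R^m$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,m$. Write $k_h=h^{-m}k(\cdot/h)$.

\begin{definition}\label{quad}
Given measures $\mu_0,\dots,\mu_J$ and a function $\phi$, put $\hat w=\max(k_\delta*\mu_0,\delta)$, $G_0=0$ and
\[
G_j=G_{j-1}+k_h*\Big(\frac{\phi-G_{j-1}}{\hat w}\,\mu_j\Big),\qquad j=1,\dots,J.
\]
The \emph{iterated quadrature} of $\phi$ is $\hat\Phi=\int G_J$.
\end{definition}

Computing $\hat\Phi$ requires the values of $\phi$ only $\mu_j$-almost everywhere. Let $\hat\Phi_i$ be the iterated quadrature of $\phi_i$ with the measures \eqref{mu} if $d\ge3$, and put $\hat\Phi_i=0$ if $d=2$. Our estimator $\hat I_T$ is
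\[
\sum_{i=1}^N\Big(\int F_i(u,\hat g_i,\nabla\hat g_i)\,du+\hat\Phi_i\Big),
\]
truncated to $[0,C_1]$, where $C_1$ is an upper bound for the surface area over the class. On paths for which the construction is undefined, we set it to $0$. It depends on $\alpha$ and $R$, but not on $f$, $\Lambda$ or $A$.

\subsection{Main results under the rolling conditions}

\begin{theorem}\label{high}
Let $d\ge3$. Suppose that $\Lambda=0$ or that $d\le5$. Then, for $T$ large enough,
\[
c\,T^{-\frac{d+3}{2d-4}}\le\mathcal M_T(\mathcal R_\Lambda)\le C\,T^{-\frac{d+3}{2d-4}},
\]
and $\hat I_T$ attains the upper bound. If $\Lambda>0$ and $d\ge6$, the lower bound still holds, and the risk of $\hat I_T$ is at most $CT^{-4/(d-2)}$.
\end{theorem}

\begin{theorem}\label{plane}
Let $d=2$ and $\Lambda\ge0$. Then
\[
\lim_{T\to\infty}\frac{\ln\mathcal M_T(\mathcal R_\Lambda^A)}{\sqrt T}=-\sqrt{\frac{5\pi}{2A}},
\]
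and $\hat I_T$ attains this exponent.
\end{theorem}

\section{The case of a Lipschitz boundary}\label{lip}

Over $\mathcal L$ no pilot surface helps, because oscillations of arbitrarily small height can change the area by a fixed amount. The quadrature, however, needs no smoothness of the integrand, so we apply it directly to the area element.

Let $d\ge3$ and $\ell=1/100$. Cover $\mathcal S^{d-1}$ by finitely many fixed charts, each of the form $\theta(u)=(u,1)/\sqrt{1+\|u\|^2}$ in suitable orthonormal coordinates. Take a smooth partition of unity $(\chi_i)$ with $\chi_i$ supported in the image of $U_3$ under chart $i$. In such a chart, the parametrization $x=\varrho(\theta(u))\theta(u)$ of $\partial S$ has Jacobian
\[
\mathsf j(u)=(1+\|u\|^2)^{-d/2}\,\frac{\|x\|^d}{\langle x,\eta_x\rangle}\quad\text{a.e.}
\]
On $U_6$ it lies between two positive constants, and it is observed at $d\xi$-almost every contact. Let $u_t$ be the coordinate of $X_t/\|X_t\|$, and put
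\begin{equation}\label{mulip}
\phi_i=\chi_i\,\mathsf j,\qquad\mu_j(\psi)=\frac2\tau\int_{\text{block }j}\frac{\psi(u_t)}{\mathsf j(u_t)}\,\one\{X_t/\|X_t\|\in\theta(U_6)\}\,d\xi_t .
\end{equation}
Then $|\partial S|_{d-1}=\sum_i\int\phi_i$. Let $\check I_T$ be the sum of the iterated quadratures of the $\phi_i$, truncated as before.

\begin{theorem}\label{rough}
Let $d\ge3$. For $T$ large enough,
\[
c\,T^{-\frac{d-1}{2d-4}}\le\mathcal M_T(\mathcal L)\le C\,T^{-\frac{d-1}{2d-4}},
\]
and $\check I_T$ attains the upper bound. In contrast, the minimax risk over $\mathcal L$ based on $n$ independent uniform points of $S$ is at least $c$ for every $n$.
\end{theorem}

\section{Discussion of the rates of convergence}\label{disc}

For $d\ge3$ the rates have a simple reading. A boundary patch of diameter $r$ is hit after a time of order $r^{2-d}$. Hence the path resolves the boundary down to the scale $h\asymp T^{-1/(d-2)}$, and it misses a fixed fraction of the $h^{-(d-1)}$ patches of that size. The area of a missed patch is uncertain by $h^{d+1}$ under the rolling conditions, and by $h^{d-1}$ in the Lipschitz case. If these errors add like independent centred variables, the totals are $h^{(d+3)/2}$ and $h^{(d-1)/2}$. The theorems say that an estimator can achieve this full cancellation. Our bound for the pilot surface alone is only $h^2$.

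The rate in Theorem \ref{high} equals $n^{-(d+3)/(2d+2)}$ with $n=T^{(d+1)/(d-2)}$, the number of independent points that resolves the boundary at the same scale $h$. This is the form conjectured in \cite{acf} for independent samples. Our results make no claim about that conjecture.

We do not know the exact rate for an unknown drift when $d\ge6$. If the drift is known there is no gap. Indeed, after multiplying $d\xi_t$ by $e^{f(X_t)-f(0)}$ in \eqref{mu}, the mean of $\mu_j$ has a constant density, and the proof for $\Lambda=0$ applies in every dimension.

The upper bounds use the whole continuous path. For a path sampled at discrete times the lower bounds remain valid, but we do not determine how fine the sampling must be to preserve the rates. We have also made no attempt to optimize the constants or the number of blocks.

\section{Appendix}

\subsection*{Sketch of the proofs}

The variance of a local time integral is controlled by the $H^{-1/2}$ norm of the integrand (Lemma \ref{moments}). This norm is small for functions that oscillate at scale $h$. The first rounds of the quadrature remove the low frequencies of $\phi$, so the later rounds integrate a remainder with very small variance. The later rounds also remove the bias caused by the unknown stationary density (Lemma \ref{key}). The size of $\phi$ is governed by the gaps between contact points (Lemma \ref{gaps}). The lower bounds come from independent bumps that the path fails to visit.

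\subsection{Standard facts}

The following facts hold for every $(S,f)$ as in Section \ref{rbm}. Their constants are uniform over $\mathcal R_\Lambda$ and over $\mathcal L$, because these are bounded families of uniformly Lipschitz domains on which $c\le p\le C$.

\begin{itemize}
\item[(F1)] The Poincar\'e, Sobolev and trace inequalities hold on $H^1(S)$; see \cite{bc,che} for the uniformity. In each chart the trace belongs to $H^{1/2}$. For $d\ge3$ it belongs to $L^{2m/(m-1)}(\sigma)$. For $x\in\partial S$ and $r\le1$ we have $cr^m\le\sigma(\B(x,r))\le Cr^m$, and the $r$-neighbourhood of $\partial S$ has volume at most $Cr$.

\item[(F2)] The process has a continuous symmetric transition density $q_t$ with respect to $\Pi$. It satisfies $q_t(x,y)\le Ct^{-d/2}e^{-c\|x-y\|^2/t}$ for $t\le1$, and $|q_t(x,y)-1|\le Ce^{-ct}$ for $t\ge1$. The constants depend only on those of (F1) and the bounds on $p$; see \cite{bh91} and \cite[Chapter 3]{dav}.

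\item[(F3)] The Revuz measure of $\xi$ is $\frac12p\,\sigma$ \cite{bh91,chen}. That is, for bounded Borel $\psi$,
\[
\E_x\int_0^t\psi(X_s)\,d\xi_s=\frac12\int_0^t\!\int_{\partial S}q_s(x,y)\psi(y)p(y)\,\sigma(dy)\,ds .
\]

\item[(F4)] For a closed set $F\subset S$, the process killed on hitting $F$ is associated with the restriction of $\En$ to the $H^1$-closure of the Lipschitz functions that vanish near $F$ \cite[Section 4.4]{fot}. In particular,
\[
\prob_\Pi(X\text{ avoids $F$ on }[0,\tau])\le e^{-\lambda_F\tau},
\]
where $\lambda_F$ is the infimum of $\En(v)/\|v\|^2_{L^2(\Pi)}$ over those functions.
\end{itemize}

\subsection{Some useful lemmas}

\begin{lemma}\label{moments}
Let $\psi$ be a bounded Borel function on $\partial S$. Put $\Xi_t=\int_0^t\psi(X_s)d\xi_s$ and $\nu(v)=\frac12\int v\psi p\,d\sigma$. Then, for every integer $n\ge2$:
\begin{enumerate}
\item[(a)] $\E_x\xi_t^n\le C_nt^{n/2}$ for $t\le1$ and $x\in S$;
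\item[(b)] $\Var_\Pi\Xi_t\le Ct\,\sup\{\nu(v)^2:\|v\|_{H^1(S)}\le1\}$;
\item[(c)] $\E_\Pi|\Xi_t-t\nu(1)|^n\le C_n\|\psi\|_\infty^nt^{n/2}$ for $t\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (F1) and (F2), $\int q_s(x,y)\sigma(dy)\le Cs^{-1/2}$ for $s\le1$. Hence $\E_x\xi_t\le C\sqrt t$ by (F3). The Markov property gives $\E_x\xi_t^n\le n!\,(\sup_y\E_y\xi_t)^n$.

(b) Let $e_0=1,e_1,\dots$ be orthonormal eigenfunctions of $\En$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. The Markov property and (F3) give
\[
\E_\Pi\Xi_t^2=2\int_0^t(t-s)\iint q_s(x,y)\,\nu(dx)\nu(dy)\,ds .
\]
By Mercer's theorem, the double integral is $\sum_ie^{-\lambda_is}\nu(e_i)^2$. The term $i=0$ contributes $(\E_\Pi\Xi_t)^2$. Therefore
\[
\Var_\Pi\Xi_t\le2t\sum_{i\ge1}\frac{\nu(e_i)^2}{\lambda_i}=2t\sup_v\frac{\nu(v)^2}{\En(v)},
\]
where $v$ ranges over the nonzero finite combinations of $e_1,e_2,\dots$. For such $v$ the Poincar\'e inequality gives $\|v\|_{H^1(S)}^2\le C\En(v)$.

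(c) By (F2) and (F3), $\Upsilon(x)=\lim_{t\to\infty}(\E_x\Xi_t-t\nu(1))$ exists and is bounded by $C\|\psi\|_\infty$. The process $\Xi_t-t\nu(1)+\Upsilon(X_t)$ is a martingale. By (a), its increments over times at most one have $L^n$ norm at most $C_n\|\psi\|_\infty$. Burkholder's and Minkowski's inequalities conclude the proof.
\end{proof}

\begin{lemma}\label{gaps}
Let $(S,f)\in\mathcal R_\Lambda$, and let $\rho$ be the distance to the set of contact points of a stationary path of duration $\tau$.
\begin{enumerate}
\item[(a)] For each $r_0>0$, $\prob_\Pi(\sup_{\partial S}\rho>r_0)\le Ce^{-c\tau}$, with constants that depend on $r_0$.
\item[(b)] If $d\ge3$, $x\in\partial S$ and $r\le1$, then $\prob_\Pi(\rho(x)>r)\le\exp(-c\tau r^{d-2})$.
\item[(c)] Let $d=2$, $(S,f)\in\mathcal R_\Lambda^A$, $0<\lambda<\pi/A$ and $b>0$. There are $r_0$ and $C$, depending also on $\lambda$ and $b$, such that for $r\le r_0$ and $x,y\in\partial S$,
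\[
\prob_\Pi\big(\rho(x)>r,\ \rho(y)>r\big)\le Ce^{-2\sqrt{b\lambda\tau}}\,r^{-b}\max(r,\|x-y\|)^{-b}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use (F4). Let $v$ be Lipschitz and vanish on a closed set $F\subset\partial S$. Put $\bar v=\int v\,d\Pi$ and $D=2\En(v)$. The Poincar\'e inequality gives $\|v\|^2_{L^2(\Pi)}\le\bar v^2+CD$, so it is enough to bound $\bar v$.

Take $F=\partial S\cap\B(x,r)$. Let $a=2m/(m-1)$ if $d\ge3$, and $a=2$ if $d=2$. By (F1),
\[
|\bar v|\,\sigma(F)^{1/a}\le\|v-\bar v\|_{L^a(\sigma)}\le C\sqrt D .
\]
So $\lambda_F\ge c\,r^{2m/a}$. This gives (b). A union bound over an $r_0/2$-net of $\partial S$ gives (a).

For (c), take $F=\partial S\cap(\B(x,r)\cup\B(y,r))$. Choose $\Theta<\pi$ and then $0<r_1<\min(\ell,2\alpha\cos(\Theta/2))$ so that
\[
\lambda':=\Theta e^{-\Lambda r_1}/A>\lambda .
\]
The sector with vertex $x$, axis $-\eta_x$, opening $\Theta$ and radius $r_1$ lies in $S$, and $p\ge e^{-\Lambda r_1}/A$ on it. Let $M(s)$ be the mean of $v$ over its arc of radius $s$. Let $D_x(s,s')$ be the integral of $\|\nabla v\|^2p$ over the points of $S$ whose distance to $x$ is between $s$ and $s'$, with the value $0$ if $s'\le s$. The Cauchy--Schwarz inequality in polar coordinates gives
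\begin{equation}\label{polar}
|M(s')-M(s)|^2\le\frac{\ln(s'/s)}{\lambda'}\,D_x(s,s'),\qquad0<s<s'\le r_1 .
\end{equation}
In particular, $M(s)$ is within $C\sqrt D$ of the mean of $v$ over the part of the sector between radii $s/2$ and $s$. The Poincar\'e inequality on $S$ then gives $|M(r_1)-\bar v|\le C\sqrt D$.

Next consider the box $\{|u|<r,\ g(u)-2r<z<g(u)\}$ in the chart at $x$. It contains the sector of radius $r$, and $v$ vanishes on a fixed proportion of its upper side. The Poincar\'e inequality for such functions is scale invariant in the plane, so $|M(r)|\le C\sqrt D$.

Suppose $r\le r_1/2$ and put $t=\min(r_1/2,\max(r,\|x-y\|))$. The regions that define $D_x(r,t/2)$, $D_y(r,t/2)$ and $D_x(2t,r_1)$ are disjoint. Exchanging $x$ and $y$ if necessary, we may assume that $D_x(r,t/2)\le D_y(r,t/2)$. Then
\[
2D_x(r,t/2)+D_x(2t,r_1)\le D .
\]
Apply \eqref{polar} between the radii $r$, $\max(r,t/2)$, $2t$ and $r_1$. The middle step costs at most $C\sqrt D$. By Cauchy--Schwarz,
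\begin{align*}
|\bar v|&\le\sqrt{D_x(r,t/2)\ln(t/r)/\lambda'}+\sqrt{D_x(2t,r_1)\ln(1/t)/\lambda'}+C\sqrt D\\
&\le\bigg(\sqrt{\frac{\ln(1/(rt))}{2\lambda'}}+C\bigg)\sqrt D .
\end{align*}
Since $\lambda'>\lambda$, we get $\lambda_F\ge\lambda/\ln(1/(rt))$ once $r$ is small enough. Finally, use the inequality $\lambda\tau/z\ge2\sqrt{b\lambda\tau}-bz$ with $z=\ln(1/(rt))$, and note that $t\ge c\max(r,\|x-y\|)$.
\end{proof}

The next lemma is the core of the upper bounds for $d\ge3$. The quantities $J$, $h$ and $\delta$ are those of Section \ref{est}, so that $\tau^{-1}=h^{m-1}$.

\begin{lemma}\label{key}
Let $m\ge2$ and $s\in\{2,m\}$. Let $\mu_0,\dots,\mu_J$ be iid random finite measures on $U_6$ with mean measure $w(u)du$, where $w\ge c$ and $\|w\|_{W^{s,\infty}(U_6)}\le C$. Suppose that, for all bounded Borel $\psi$ vanishing outside $U_6$ and all $n\ge2$,
\begin{equation}\label{hyp}
\Var\mu_0(\psi)\le\frac C\tau\|\psi\|_{H^{-1/2}}^2,\qquad\E|\mu_0(\psi)-\E\mu_0(\psi)|^n\le C_n\|\psi\|_\infty^n\tau^{-n/2}.
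\end{equation}
Then, for $\tau$ large enough, there is an event $\Omega_1$ with $\prob(\Omega_1^c)\le C_n\tau^{-n}$ for every $n$, such that every bounded Borel $\phi$ vanishing outside $U_3$ satisfies
\[
\E\Big[\Big(\hat\Phi-\int\phi\Big)^2\one_{\Omega_1}\Big]\le C\,(h^m+h^{2s})\,\|\phi\|_{L^2}^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the estimated density.}
Put $\tilde w=k_\delta*\mu_0$. On $U_5$ its mean is $k_\delta*w$, which is bounded in $W^{s,\infty}$ and lies within $C\delta$ of $w$ in $W^{1,\infty}$. By \eqref{hyp}, each derivative of $\tilde w-\E\tilde w$ of order at most $m+1$, at any point of $U_5$, has $L^n(\prob)$ norm at most
\[
C_n\delta^{-2m-1}\tau^{-1/2}=C_n\delta^2 .
\]
Let $\Omega_1=\{\|\tilde w-\E\tilde w\|_{C^m(U_5)}\le\delta\}$. The embedding $W^{m+1,n}\subset C^m$ for $n>m$ and Markov's inequality give $\prob(\Omega_1^c)\le C_n\delta^n$. This is smaller than any power of $\tau^{-1}$ when $n$ is large.

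From now on we fix $\mu_0$ in $\Omega_1$. Then $\hat w=\tilde w\ge c$ on $U_5$. Take a smooth cutoff $\vartheta$ equal to $1$ on $U_4$ and supported in $U_5$, and put $\zeta=\vartheta\,(1-w/\hat w)$. Since $\delta=h^{(m-1)/(4m+6)}\le h^{1/14}$,
\begin{equation}\label{zeta}
\|\zeta\|_{W^{1,\infty}}\le Ch^{1/14},\qquad\|\zeta\|_{W^{s,\infty}}\le C,\qquad\|\vartheta/\hat w\|_{W^{1,\infty}}\le C .
\end{equation}

\emph{Step 2: the recursion.}
The remainders $r_j=\phi-G_j$ vanish outside $U_4$, and $\int\phi-\hat\Phi=\int r_J$. They satisfy
\[
r_j=\mathcal Ar_{j-1}-\epsilon_j,\qquad\mathcal A\psi=(\psi-k_h*\psi)+k_h*(\zeta\psi),\qquad\epsilon_j=k_h*\Big(\frac{r_{j-1}}{\hat w}(\mu_j-w\,du)\Big).
\]
Let $\E_{j-1}$ denote expectation given $\mu_0,\dots,\mu_{j-1}$. We will use repeatedly that multiplication by a function $a$ has norm at most $C\|a\|_{W^{1,\infty}}$ on $H^t$, for $|t|\le1$. Together with \eqref{hyp} and \eqref{zeta}, this shows that for every bounded $v$, real or complex,
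\begin{equation}\label{noise}
\E_{j-1}\Big|\int\epsilon_jv\Big|^2\le Ch^{m-1}\,\|r_{j-1}\,(k_h*v)\|_{H^{-1/2}}^2 .
\end{equation}

\emph{Step 3: removing the low frequencies.}
For $0\le b\le1$ define
\[
N_b(\psi)^2=\int\big(1+(h\langle y\rangle)^{-b}\big)|\F\psi(y)|^2dy=\|\psi\|_{H^0}^2+h^{-b}\|\psi\|^2_{H^{-b/2}} .
\]
We claim that
\begin{equation}\label{gain}
\E_{j-1}N_{b'}(r_j)^2\le CN_b(r_{j-1})^2\qquad\text{whenever }0\le b\le b'\le\min(1,b+1/7).
\end{equation}
First, $|1-\F k(hy)|\le C\min(1,h\|y\|)$, so $N_{b'}(\psi-k_h*\psi)\le CN_b(\psi)$. Second, by \eqref{zeta},
\[
N_{b'}(k_h*(\zeta\psi))\le Ch^{1/14}N_{b'}(\psi)\le Ch^{1/14-(b'-b)/2}N_b(\psi)\le CN_b(\psi).
\]
It remains to bound the noise. Taking $v(u)=e^{-i\langle z,u\rangle}$ in \eqref{noise} gives
\[
\E_{j-1}|\F\epsilon_j(z)|^2\le Ch^{m-1}|\F k(hz)|^2\int\langle y-z\rangle^{-1}|\F r_{j-1}(y)|^2dy .
\]
Integrate in $z$ and substitute $\theta=hz$. With $a_1=h+\|\theta\|$ and $a_2=h+\|\theta-hy\|$, we obtain
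\[
\E_{j-1}N_{b'}(\epsilon_j)^2\le C\int|\F r_{j-1}(y)|^2\bigg(\int|\F k(\theta)|^2\,\frac{1+a_1^{-b'}}{a_2}\,d\theta\bigg)dy .
\]
Since $\max(a_1,a_2)\ge h\langle y\rangle/2$ and $b\le b'\le1$,
\[
a_1^{-b'}a_2^{-1}\le\max(a_1,a_2)^{-b}\min(a_1,a_2)^{-(1+b'-b)}\le C(h\langle y\rangle)^{-b}\big(a_1^{-(1+b'-b)}+a_2^{-(1+b'-b)}\big).
\]
The function $|\F k|^2$ is bounded and integrable, and $1+b'-b\le8/7<m$. So the inner integral is at most $C(1+(h\langle y\rangle)^{-b})$. This proves \eqref{gain}.

Apply \eqref{gain} with $b=0,1/7,\dots,6/7$ and $b'=b+1/7$, and afterwards with $b=b'=1$. We get
\begin{equation}\label{small}
\E\|r_j\|_{L^2}^2\le C\|\phi\|_{L^2}^2,\qquad\E\|r_j\|_{H^{-1/2}}^2\le Ch\|\phi\|_{L^2}^2,\qquad7\le j\le J .
\end{equation}

\emph{Step 4: removing the bias.}
Let $v_0=1$, and let $v_{i+1}$ be the image of $v_i$ under the adjoint of $\mathcal A$:
\[
v_{i+1}=\zeta v_i+(1-\zeta)(v_i-k_h*v_i).
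\]
By \eqref{zeta}, $\|v_i\|_{W^{s,\infty}}\le C$ for $i\le J$. The moment conditions on $k$ then give $\|v_i-k_h*v_i\|_\infty\le Ch^s$, so
\[
\|v_{i+1}\|_\infty\le Ch^{1/14}\|v_i\|_\infty+Ch^s .
\]
As $J-7=7m$, it follows that $\|v_{J-7}\|_\infty\le C(h^{m/2}+h^s)$. Unrolling the recursion,
\[
\int r_J=\int r_7\,v_{J-7}-\sum_{j=8}^J\int\epsilon_j\,v_{J-j}.
\]
By \eqref{small}, the first term has second moment at most $C(h^m+h^{2s})\|\phi\|_{L^2}^2$. The functions $k_h*v_{J-j}$ depend only on $\mu_0$ and are bounded in $W^{1,\infty}$. Hence \eqref{noise} and \eqref{small} bound the second moment of each remaining term by $Ch^{m-1}\cdot h\,\|\phi\|_{L^2}^2$.
\end{proof}

\subsection{Proof of Theorem \ref{recover}}

In this proof constants may depend on $(S,f)$ and $\tau$. Put $Y_t=B_t-\frac12\int_0^t\nabla f(X_s)ds$. By Girsanov's theorem, $Y$ is a Brownian motion under an equivalent measure, so it has all the almost sure properties of Brownian motion. By Lemma \ref{moments}(a) and Kolmogorov's criterion, $\xi$, and hence $X$, is H\"older continuous of every order less than $1/2$. Almost surely $0,\tau\notin Z$.

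Let $\kappa=1/(40d)$ and let $\mathcal N$ be a finite $\kappa/2$-net of $\mathcal S^{d-1}$. Define $Z_n$ as the compact set of $t\in[0,\tau]$ for which some $e\in\mathcal N$ satisfies
\[
\langle X_{t'}-X_t,e\rangle\le\kappa\|X_{t'}-X_t\|\qquad\text{for all $t'\in[0,\tau]$ with }|t'-t|<1/n .
\]
If $X_t$ is a boundary point at which $\partial S$ has a tangent plane, then $t\in Z_n$ for some $n$. By Rademacher's theorem and \eqref{revuz}, $d\xi$ is therefore carried by $\bigcup_nZ_n$.

Let $I\subset(0,\tau)$ be a closed interval with dyadic endpoints. Let $N_{n,j}(I)$ count the closed dyadic intervals of length $2^{-j}$ in $I$ that meet $Z_n$. Call $I$ \emph{active} if, for some $n$, we have $N_{n,j}(I)\ge2^{2j/5}$ for infinitely many $j$. This is a Borel property of the path and does not involve $S$ or $f$.

\medskip\noindent\emph{Step 1: almost surely, if the interior of $I$ meets $Z$, then $I$ is active.}
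If $\xi$ is constant on $I$, then $X$ and $Y$ have the same increments there. By the exterior cone condition, a Brownian motion enters $S^c$ immediately after its first visit to $\partial S$. Since $X$ stays in $S$, the interior of $I$ cannot then meet $Z$. This also shows that $Z$ is the support of $d\xi$.

If $\xi$ is not constant on $I$, then $d\xi$ charges $I\cap Z_n$ for some $n$. For large $j$, every interval of length $2^{-j}$ has mass at most $2^{-9j/20}$. So $N_{n,j}(I)$ is at least a positive random multiple of $2^{9j/20}$, and $I$ is active.

\medskip\noindent\emph{Step 2: almost surely, if $I$ does not meet $Z$, then $I$ is not active.}
In this case $X$ and $Y$ have the same increments on a neighbourhood of $I$. There are countably many intervals and values of $n$. It is therefore enough to fix $I$ and $t_0>0$ and to prove the following for a Brownian motion $W$: almost surely, for large $j$, fewer than $2^{2j/5}$ dyadic intervals of length $2^{-j}$ in $I$ contain a time $t$ such that, for some $e\in\mathcal N$,
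\begin{equation}\label{cone}
\langle W_{t'}-W_t,e\rangle\le\kappa\|W_{t'}-W_t\|\qquad\text{for }|t'-t|\le2t_0 .
\end{equation}
Here $t_0$ is small enough for the $2t_0$-neighbourhood of $I$ to lie in $(0,\tau)$.

Put $\eps=2^{-9j/20}$. For large $j$, the oscillation of $W$ on each of these intervals is at most $\eps$. Suppose that $[s,s+2^{-j}]$ contains a time satisfying \eqref{cone}. Then, for $|t'-s|\le t_0$, the point $y=W_{t'}-W_s-3\eps e$ satisfies $\langle y,e\rangle\le\kappa\|y\|+(4\kappa-2)\eps$. It thus lies in the open cone
\[
\mathcal K=\{y:\langle y,e\rangle<\kappa\|y\|\}.
\]
So two independent Brownian motions, given by the forward and backward increments from $s$, start at $-3\eps e$ and stay in $\mathcal K$ for a time $t_0$.

To bound the probability of this event, put $v(y)=2\kappa\|y\|-\langle y,e\rangle$. On $\mathcal K$ we have $\kappa\|y\|\le v\le2\|y\|$, $\|\nabla v\|\ge1-2\kappa$ and $v\Delta v\le4\kappa d=1/10$. Hence
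\[
\Delta(v^{3/4})=\tfrac34v^{-5/4}\big(v\Delta v-\tfrac14\|\nabla v\|^2\big)\le-c\qquad\text{on }\mathcal K\cap\B(0,1).
\]
Start a Brownian motion at $-3\eps e$ and stop it when it leaves $\mathcal K\cap\B(0,1)$. By optional stopping, both the expected exit time and the probability of exiting through the unit sphere are at most $C\eps^{3/4}$. The probability of staying in $\mathcal K$ up to time $t_0$ is therefore at most $C\eps^{3/4}$.

The expected number of intervals for which both motions stay in one of the cones is thus at most $C2^j\eps^{3/2}=C2^{13j/40}$. Since $13/40<2/5$, Markov's inequality and the Borel--Cantelli lemma complete Step 2.

As $Z$ is closed, Steps 1 and 2 identify it: $Z$ is the set of times every neighbourhood of which contains an active interval.

\medskip\noindent\emph{Step 3: the reflection term.}
Let $Z^j=(Z+[0,2^{-j}])\cap[0,\tau]$. This is a finite union of intervals whose endpoints are stopping times. The integral $\int_0^t\one_{Z^j}dX$ is a finite sum of increments of $X$, so it is determined by the path. Since $Z\subset Z^j$,
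\[
\int_0^t\one_{Z^j}\,dX=\int_0^t\one_{Z^j}\,dY-K_t .
\]
By H\"older continuity, for large $j$ the set $Z^j$ is contained in $\{t:d(X_t,\partial S)\le2^{-j/3}\}$. The expected length of the latter set is at most $C2^{-j/3}$. By Borel--Cantelli, the length of $Z^j$ is at most $2^{-j/4}$ for large $j$.

This length is the quadratic variation of each coordinate of $\int\one_{Z^j}dB$. By the exponential martingale inequality, the probability that it is at most $2^{-j/4}$ while that coordinate exceeds $2^{-j/10}$ in absolute value is at most $2\exp(-2^{j/20}/2)$. These bounds are summable, and the drift is bounded. Hence $\int\one_{Z^j}dY\to0$ uniformly, almost surely, and
\[
K_t=-\lim_{j\to\infty}\int_0^t\one_{Z^j}\,dX .\tag*{$\square$}
\]

\subsection{Proofs of the upper bounds}

Each block is preceded by a unit of discarded time, and $q_1\le C$. So, from any starting point, the joint law of the blocks has a bounded density with respect to the law of independent stationary blocks. Since the loss is nonnegative, we may assume that the blocks are independent and stationary. Because of the truncation, an exceptional event adds at most $C$ times its probability to the mean squared error.

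We first bound the functions $\phi_i$ of \eqref{phi}. Drop the index $i$ and work on $\Omega_0$. For $u\in U_3$, put $x=(u,g(u))$. The point of $\Gamma$ nearest to $x$ lies in the chart, over $U_4$. Both $\nabla g$ and $\nabla\hat g$ are $2/\alpha$-Lipschitz, so
\[
\|\nabla g(u)-\nabla\hat g(u)\|\le C(\rho(x)+e^{-T}),\qquad|g(u)-\hat g(u)|\le C(\rho(x)^2+e^{-T}).
\]
Expanding the divergence in \eqref{phi} gives
\[
\phi=\big[F(u,g,\nabla g)-F(u,\hat g,\nabla\hat g)-\langle V,\nabla g-\nabla\hat g\rangle\big]-(g-\hat g)\operatorname{div}V .
\]
By Taylor's formula the bracket is at most $C(|g-\hat g|+\|\nabla g-\nabla\hat g\|^2)$ in absolute value. Also $|\operatorname{div}V|\le C$. Hence, on $\Omega_0$,
\begin{equation}\label{phibound}
|\phi(u)|\le C\big(\rho(u,g(u))^2+e^{-T}\big).
\end{equation}
By \eqref{area}, the error of the untruncated estimator on $\Omega_0$ is $\sum_i(\hat\Phi_i-\int\phi_i)$.

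\subsubsection*{Upper bound in Theorem \ref{high}}

By Lemma \ref{gaps}(b),
\[
\E[\rho(x)^4\one_{\Omega_0}]\le\int_0^\ell4r^3e^{-c\tau r^{d-2}}dr\le Ch^4 .
\]
Therefore $\E[\sum_i\|\phi_i\|_{L^2}^2\one_{\Omega_0}]\le Ch^4$.

Condition on the pilot block and fix a chart. On the graph of $g$ we have $\langle\eta,\eta_{x_i}\rangle d\sigma=du$. By \eqref{revuz}, the measures \eqref{mu} thus have mean density $w(u)=p(u,g(u))$. This function is bounded below and is bounded in $W^{2,\infty}$. It is constant if $\Lambda=0$.

The second condition in \eqref{hyp} follows from Lemma \ref{moments}(c). For the first, let $\vartheta'$ be a smooth cutoff equal to $1$ on $U_6$ and supported in $U_7$. The functional $\nu$ of Lemma \ref{moments} satisfies
\[
2|\nu(v)|=\Big|\int\psi\,w\,v(u,g(u))\,du\Big|\le C\|\psi\|_{H^{-1/2}}\|\vartheta'w\,v(\cdot,g)\|_{H^{1/2}}\le C\|\psi\|_{H^{-1/2}}\|v\|_{H^1(S)}
\]
by the trace inequality. So Lemma \ref{moments}(b) gives the first condition.

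Lemma \ref{key} now applies, with $s=m$ if $\Lambda=0$ and $s=2$ otherwise. Together with Lemma \ref{gaps}(a), it gives
\[
\E\big(\hat I_T-|\partial S|_{d-1}\big)^2\le C(h^{m+4}+h^{2s+4}).
\]
If $\Lambda=0$ or $d\le5$, then $2s\ge m$ and the bound is $Ch^{d+3}$. Otherwise it is $Ch^8$. Since $h\asymp T^{-1/(d-2)}$, these are the stated rates.\qed

\subsubsection*{Upper bound in Theorem \ref{plane}}

Fix $1<b<5/2$ and $0<\lambda<\pi/A$, and take $r_0\le\ell$ as in Lemma \ref{gaps}(c). Integrating that bound in $x$ and $y$ gives
\[
\E\big[\sigma(\{\rho>r\})^2\big]\le Ce^{-2\sqrt{b\lambda\tau}}\,r^{1-2b},\qquad r\le r_0 .
\]
On the event $\{\sup_{\partial S}\rho\le r_0\}$, \eqref{phibound} shows that the error is at most
\[
C\int_{\partial S}\rho^2\,d\sigma+Ce^{-T}=C\int_0^{r_0}2r\,\sigma(\{\rho>r\})\,dr+Ce^{-T}.
\]
By Minkowski's inequality and Lemma \ref{gaps}(a), the root mean squared error is at most
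\[
Ce^{-\sqrt{b\lambda\tau}}\int_0^{r_0}r^{3/2-b}\,dr+Ce^{-c\tau}.
\]
The integral is finite because $b<5/2$. Take logarithms, divide by $\sqrt T$ and let $T\to\infty$. Then let $b\uparrow5/2$ and $\lambda\uparrow\pi/A$.\qed

\subsubsection*{Upper bound in Theorem \ref{rough}}

By \eqref{revuz}, the measures \eqref{mulip} have the constant mean density $w=1/|S|_d$. The functional of Lemma \ref{moments} is
\[
\nu(v)=\frac w2\int\psi(u)\,v\big(\varrho(\theta(u))\theta(u)\big)\,du ,
\]
so \eqref{hyp} follows from the trace inequality as above. The functions $\phi_i$ are uniformly bounded. Lemma \ref{key} with $s=m$ bounds the mean squared error by $Ch^m$, which is of order $T^{-(d-1)/(d-2)}$.\qed

\subsection{Proofs of the lower bounds}

We take $f=0$. In this subsection $h>0$ is a small parameter to be chosen. Let $\theta_1,\dots,\theta_N$ be $3h$-separated points of $\mathcal S^{d-1}$, with $N\asymp h^{-m}$. Fix a smooth $\beta:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. For $\omega\in\{0,1\}^N$, let $S_\omega$ be the star-shaped set with radial function
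\[
\varrho_\omega(\theta)=a+\eps h^\gamma\sum_{i=1}^N\omega_i\,\beta(\|\theta-\theta_i\|/h).
\]
Here $\eps>0$ is a small constant, and there are two cases.
\begin{itemize}
\item For $\mathcal L$, take $\gamma=1$ and $a=1$. Then $S_\omega\in\mathcal L$ for small $\eps$.
\item For the rolling classes, take $\gamma=2$ and $\alpha<a<R$. The $C^2$ norm of $\varrho_\omega-a$ is at most $C\eps$. For small $\eps$, all principal curvatures of $\partial S_\omega$ lie in $(0,1/\alpha)$. So $S_\omega$ is convex, and by Blaschke's rolling theorem it belongs to $\mathcal R_0$.
\end{itemize}
The coordinate $\omega_i$ affects the set only in the interior of $B_i=\B(a\theta_i,ah)$, and these balls are disjoint. The area element is $\varrho^{d-2}\sqrt{\varrho^2+\|\nabla\varrho\|^2}\,d\theta$. By rotational symmetry,
\begin{equation}\label{incr}
|\partial S_\omega|_{d-1}=|\partial S_0|_{d-1}+\Delta\sum_i\omega_i,\qquad\Delta\ge c\,h^{m+2(\gamma-1)}.
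\end{equation}
To bound $\Delta$ when $\gamma=2$, use that the area element is at least $\varrho^{d-1}$. When $\gamma=1$, use that $\|\nabla\varrho\|\ge c$ on a fixed proportion of each bump.

Let $\prob^\omega$ be the stationary law of the path in $S_\omega$, and put $\mathbb Q_\omega=|S_\omega|_d\,\prob^\omega$. Let $\mathcal U$ be the set of indices $i$ such that the path avoids $B_i$ during $[0,T]$. Fix $I\subset\{1,\dots,N\}$. By (F4), the process killed on $\bigcup_{i\in I}B_i$ depends only on $S_\omega\setminus\bigcup_{i\in I}B_i$. Under $\mathbb Q_\omega$ the initial measure is Lebesgue measure. Hence the restriction of $\mathbb Q_\omega$ to $\{\mathcal U=I\}$ does not depend on $(\omega_i)_{i\in I}$.

Average over these coordinates. By \eqref{incr}, any estimator $\hat I$ incurs an average squared error of at least $\Delta^2\,\#I/4$ on that event. Summing over $I$ and using $c\le|S_\omega|_d\le C$, we obtain
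\begin{equation}\label{bayes}
\max_\omega\E^\omega\big(\hat I-|\partial S_\omega|_{d-1}\big)^2\ge c\,\Delta^2N\,\min_{\omega,i}\prob^\omega(i\in\mathcal U).
\end{equation}
The left side is a lower bound for the supremum over sets and starting points.

Let $P^i_T$ be the semigroup killed on $B_i$. Let $v$ be a Lipschitz function with values in $[0,1]$ that vanishes near $B_i$. With norms and inner products in $L^2(\Pi)$, the spectral theorem and Jensen's inequality give
\begin{equation}\label{avoid}
\prob^\omega(i\in\mathcal U)=\langle1,P^i_T1\rangle\ge\langle v,P_T^iv\rangle\ge\|v\|^2\exp\big(-T\En(v)/\|v\|^2\big).
\end{equation}

\subsubsection*{Lower bounds in Theorems \ref{high} and \ref{rough}}

Take $h=T^{-1/(d-2)}$. Let $v$ be radial about $a\theta_i$, equal to $0$ up to radius $2ah$, equal to $1$ beyond $3ah$, and linear in between. Then $\En(v)\le Ch^{d-2}$ and $\|v\|^2\ge1/2$, so \eqref{avoid} is at least $c$. By \eqref{incr} and \eqref{bayes}, the mean squared error is at least $ch^{d+3}$ when $\gamma=2$, and at least $ch^{d-1}$ when $\gamma=1$. These are the stated bounds.

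For the last claim of Theorem \ref{rough}, take $\gamma=1$ and compare $\omega=(0,\dots,0)$ with $\omega=(1,\dots,1)$. The surface areas differ by $N\Delta\ge c$, while the symmetric difference of the sets has volume at most $Ch$. The laws of the two samples of size $n$ are within $Cnh$ in total variation. Letting $h\to0$ with $n$ fixed shows that the risk is at least $c$.\qed

\subsubsection*{Lower bound in Theorem \ref{plane}}

Take $\gamma=2$ and $a>\alpha$ with $\pi a^2<A$. For small $h$, every $S_\omega$ belongs to $\mathcal R_0^A$. Put $z=\ln(1/h)$. Let $v$ be radial about $a\theta_i$, equal to $0$ up to radius $2ah$, equal to $1$ beyond $1/z$, and linear in the logarithm of the radius in between.

Since $S_\omega\subset\B(0,a+h^2)$, a circle of radius $s\ge2ah$ about $a\theta_i$ meets $S_\omega$ in a set of length at most $(\pi+Ch)s$. Also $|S_\omega|_2\ge\pi a^2$. Therefore, uniformly in $\omega$ and $i$, as $h\to0$,
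\[
\|v\|^2\to1,\qquad\En(v)\le\frac{1+o(1)}{2a^2z}.
\]
Here $\Delta^2N\ge ch^5$. By \eqref{bayes} and \eqref{avoid},
\[
\mathcal M_T(\mathcal R_\Lambda^A)^2\ge c\,\exp\Big(-5z-(1+o(1))\frac T{2a^2z}\Big).
\]
The choice $z=\sqrt{T/10}/a$ gives
\[
\liminf_{T\to\infty}T^{-1/2}\ln\mathcal M_T(\mathcal R_\Lambda^A)\ge-\sqrt{\frac5{2a^2}} .
\]
Letting $\pi a^2\uparrow A$ finishes the proof.\qed

\end{document}
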